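\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\vex}{vex}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}

\title{On the cost of decomposing a monomial on a nonnegative box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial branch-and-bound relaxes a monomial by decomposing it into pieces with few variables. We determine the order of the volume that this costs, when the pieces are arbitrary convex constraints forming a system of treewidth $k$. We show that: (i) for $k\geq128$, every product of nonnegative continuous univariate functions on a box, and hence every monomial with real exponents that is defined on a nonnegative box, has such a relaxation with at most $1+O(k^{-2})$ times the volume of the convex hull of its graph, uniformly in the number of variables, the factors and the box; (ii) the order $k^{-2}$ is best possible, already for $x_1\cdots x_n$ on a cube; and (iii) on narrow cubes, every decomposition of $x_1\cdots x_n$ into an expression tree of simple monomials of degree $o(n/\log n)$ has at least $3-o(1)$ times the volume of the convex hull.
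\end{abstract}

\section{Introduction}\label{sec:intro}

Solvers for factorable global optimization relax a function by cutting it into pieces. Auxiliary variables are introduced so that each piece involves few variables, and each piece is then replaced by a convex set from a library \cite{McC}. Lee, Skipper and Speakman \cite{LSS} observe that such cuts weaken the relaxation of a monomial. This is their reason for adding monomials to the library, and for computing volumes against which the loss can be measured. They do both for $x_1\cdots x_n$ on nonnegative boxes with at most one positive lower bound.

Behind that program lies a general question: how much must a decomposition lose, and how fast can the loss fall as the library grows? We answer it, up to constant factors in the worst case, for decompositions that have a tree structure.

A \emph{nonnegative product} is a function $f(x):=\prod_{i=1}^n g_i(x_i)$, where $a_i<b_i$ and each $g_i:[a_i,b_i]\to[0,\infty)$ is continuous. Every monomial $\prod_i x_i^{\alpha_i}$ with real exponents on a nonnegative box is an example, provided that $a_i>0$ whenever $\alpha_i<0$. The monomial is \emph{simple} if all exponents are 1. Let
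\[
C(f):=\conv\{(x,f(x)) : a\leq x\leq b\}\subseteq\R^{n+1}.
\]
A \emph{formulation} consists of finitely many real variables, among them $x_1,\ldots,x_n,y$, and finitely many constraints, each requiring some of the variables to lie in a convex set. It has \emph{treewidth at most $k$} if there is a tree whose nodes (\emph{bags}) are sets of at most $k+1$ variables, such that the variables of each constraint lie in a common bag, and the bags containing any one variable form a subtree. If the projection $R$ of the solution set onto $(x,y)$ contains the graph of $f$, then $R$ is a \emph{relaxation} of treewidth at most $k$. Thus the library consists of all convex sets in at most $k+1$ variables.

The usual relaxations of a simple monomial come from \emph{expression trees}. These are rooted trees with leaves $x_1,\ldots,x_n$ and root $y$, in which each internal node has at least two children and stands for their product. Each node receives the interval of values of its subproduct, and at each internal node we impose the convex hull of the graph of the product of the children on their intervals. The tree has \emph{degree at most $k$} if no node has more than $k$ children. Its relaxation then has treewidth at most $k$. Degree two is the recursive McCormick relaxation.

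On the boxes of \cite{LSS}, decomposition is free. More generally, consider a simple monomial with exactly $m$ positive lower bounds. Multiply the variables having lower bound zero one at a time, and let the root multiply the result by the other $m$ variables. A solution of this formulation expresses the values at each node as the mean of a random vertex of that node's box \cite{Rik}. At vertices, each partial product with lower bound zero takes one of the two end values of its interval, so its mean determines its distribution. The random vertices can therefore be glued into a random vertex of the whole box. Hence $C(f)$ itself has a formulation of treewidth at most $\max\{2,m+1\}$.

On general boxes there is a loss. Let $\varrho(k)$ be the supremum, over all nonnegative products $f$ with $\vol C(f)>0$, of the infimum of $\vol R/\vol C(f)$ over relaxations $R$ of treewidth at most $k$. Our main result is
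\[
\varrho(k)=1+\Theta(k^{-2})\qquad (k\to\infty).
\]
In Section \ref{sec:upper}, we prove the upper bound. In Section \ref{sec:lower}, we prove the lower bound for simple monomials, and we show that an exact formulation with $m$ positive lower bounds needs treewidth at least $m/3-1$. In Section \ref{sec:trees}, we show that on narrow cubes, expression trees of degree $o(n/\log n)$ lose a factor of at least $3-o(1)$. So a larger library can make the loss as small as we like, independently of $n$, but not if it is used only to multiply more factors at a time.

The constraints in the upper bound are given as convex hulls, and we make no claim about the number of inequalities needed to describe them. We have not optimized the constants, and they are far from practical.

\medskip\noindent{\bf Closest earlier work.}
Recursive McCormick is known to be exact when all lower bounds are zero \cite{RS}, and when all bounds are symmetric about zero \cite{LNL}. For $n=3$ and nonnegative boxes, Speakman and Lee \cite{SL} found the volumes of the hull and of all three binary expression trees. Makhoul and Speakman \cite{MS} extended the hull formula to mixed signs. Cafieri, Lee and Liberti \cite{CLL} compared groupings for $n=4$, including those that use the trilinear hull. He and Tawarmalani \cite{HT} strengthen factorable relaxations by passing several estimators of an intermediate expression instead of one variable; see also \cite{ZHT}. Our upper bound shares that point of view. These works do not determine the best loss attainable with pieces of a given size.

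\medskip\noindent{\bf Background on volume, treewidth and the techniques.}
Comparing relaxations by volume goes back to Lee and Morris \cite{LM}. Bienstock and Mu\~noz \cite{BM} construct approximate linear programs for polynomial problems of bounded treewidth, with a tolerance on constraint violation. Extended formulations that themselves have bounded treewidth appear in \cite{KKT}. Our construction uses Balas's convex hull of a union \cite{Bal}, and the opposite ordering of summands familiar from rearrangement methods \cite{PR}. One estimate uses a recursion from optimal stopping \cite{Mos}. The lower bound uses balanced separators \cite{RobSey} and a counting argument in the style of Warren \cite{War}.

\medskip\noindent{\bf Terminology and notation.}
A point $(x,y)$ lies in $C(f)$ exactly when there is a finitely supported random point $X$ of the box with $\E X=x$ and $\E f(X)=y$. For given $x$, the least and greatest such $y$ are the envelopes $\vex f(x)$ and $\cav f(x)$. Thus $\vol C(f)=\int(\cav f-\vex f)$, where integrals without limits are over the box. We write $N:=\{1,\ldots,n\}$, and $e_j$ denotes a standard unit vector. We use two standard inequalities \cite[Ch.~2]{BLM}. If a random variable $T$ lies in an interval of length $\eta$, then
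\begin{equation}\label{eq:hoeffding}
e^{\E T}\leq \E e^T\leq e^{\E T+\eta^2/8}.
\end{equation}
If $\varepsilon$ is uniform on $\{-1,1\}^M$ and $\emptyset\neq\Sigma\subseteq\{-1,1\}^M$, then
\begin{equation}\label{eq:max}
\E\max_{\sigma\in\Sigma}\ \sigma\cdot\varepsilon\leq\sqrt{2M\ln|\Sigma|}.
\end{equation}

\section{Upper bound}\label{sec:upper}

This section constructs the relaxations.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0$ such that, for all $k\geq128$, every nonnegative product $f$ has a relaxation $R$ of treewidth at most $k$ with
\[
\vol R\leq(1+c_0k^{-2})\vol C(f).
\]
\end{theorem}

\begin{proof}~
\paragraph{Outline.}
We first bound $\vol C(f)$ from below. We then divide the graph of $f$ into $O(k)$ labeled parts, and pass along a path only the weight of each label and running sums of logarithms. The parts are chosen so that the covariances forgotten in this way either are of second order or have a harmless sign. The choice depends on whether the factors are narrow or wide in total.

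\paragraph{Normalization.}
Let $K:=\lfloor k/8\rfloor\geq16$. If $n\leq K$, or $f\equiv0$, or at most one factor is nonconstant, take $R:=C(f)$. Otherwise, rescale so that the box is $[0,1]^n$ and $\max g_i=1$ for all $i$. Put $d_i:=1-\min g_i$, and order the variables so that $d_1\geq\cdots\geq d_n$. Let
\begin{gather*}
V:=\vol C(f),\qquad D:=\sum_i d_i,\qquad D':=D-d_1>0,\\
\hat g_i:=\cav g_i,\qquad \delta_i:=1-\int\hat g_i,\qquad \Lambda:=\sum_i\delta_i.
\end{gather*}
Comparing with piecewise-linear functions through a maximizer and a minimizer of $g_i$ gives $\int\vex g_i\leq1-d_i/2\leq\int\hat g_i$. Independent coordinates give $\vex f\leq\prod_i\vex g_i$. Hence
\begin{equation}\label{eq:vexsmall}
\Lambda\leq D/2,\qquad \int\vex f\leq e^{-D/2}.
\end{equation}

\paragraph{Volume when $D\leq8$.}
We claim that, for an absolute constant $c_1>0$,
\begin{equation}\label{eq:narrowvol}
V\geq c_1DD'.
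\end{equation}
For each $i$, we choose points $(x_i^\pm,y_i^\pm)\in C(g_i)$, depending on $x_i$, with $x_i^++x_i^-=2x_i$ and $\int(y_i^+-y_i^-)\geq d_i/4$. Let $\ell$ be the affine function agreeing with $g_i$ at 0 and 1.

If $\ell$ has slope at least $d_i/2$ in absolute value, take the two points on its graph with abscissae $x_i\pm\min\{x_i,1-x_i\}$, the higher one being $(x_i^+,y_i^+)$. The integral is half the absolute slope. Otherwise, take $x_i^\pm:=x_i$, $y_i^+:=\hat g_i(x_i)$ and $y_i^-:=\vex g_i(x_i)$. The integral is then the area of $C(g_i)$, which is at least $\frac12\max(g_i-\ell)+\frac12\max(\ell-g_i)\geq d_i/4$.

Put $m_i^\pm:=\int y_i^\pm$. Since $m_i^-\geq1-d_i$ and $m_i^+\leq1$, we have $m_i^+\geq1-3d_i/4\geq4^{-d_i}$ and $m_i^-\leq(1-d_i/4)m_i^+$.

For each sign vector $\sigma$, the point with coordinates $x_i^{\sigma_i}$ and $y=\prod_iy_i^{\sigma_i}$ is in $C(f)$. The midpoint of the points for $\sigma$ and $-\sigma$ lies over $x$. Let $I$ and $J$ be the odd and the even indices. Compare the midpoint for $\sigma\equiv+$ with the midpoint for $\sigma=+$ on $I$ and $\sigma=-$ on $J$, and integrate. This gives
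\[
V\geq\frac12\Big(\prod_I m_i^+-\prod_I m_i^-\Big)\Big(\prod_J m_i^+-\prod_J m_i^-\Big)
\geq\frac{4^{-D}}2\big(1-e^{-D/8}\big)\big(1-e^{-D'/8}\big),
\]
because $\sum_Id_i\geq D/2$ and $\sum_Jd_i\geq D'/2$. This proves \eqref{eq:narrowvol}.

\paragraph{Volume when $D>8$.}
Fix a maximizer $x_i^*$ of $g_i$. For $w\in(0,1]$, consider those $\xi\in[0,1]$ for which $x_i=w\xi+(1-w)\xi'$ with some $\xi'\in[0,1]$. Let $\xi_i(w,x_i)$ be the one nearest to $x_i^*$. It equals $x_i/w$ to the left of the interval $[wx_i^*,\,wx_i^*+1-w]$, equals $x_i^*$ on that interval, and equals $(x_i-1+w)/w$ to its right. Therefore
\begin{equation}\label{eq:clip}
\int_0^1\hat g_i(\xi_i(w,x_i))\,dx_i=1-w\delta_i.
\end{equation}
Since $f\geq0$, we have $\cav f(x)\geq w\prod_i\hat g_i(\xi_i(w,x_i))$, so $\int\cav f\geq w(1-w\Lambda)$. Taking $w:=1/(2+2\Lambda)$ gives $\int\cav f\geq1/(4+4\Lambda)$. For $D>8$, we have $e^{-D/2}\leq1/(8+4D)$. So \eqref{eq:vexsmall} yields
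\begin{equation}\label{eq:widevol}
V\geq\frac1{8(1+\Lambda)}\geq\frac1{8+4D}.
\end{equation}

\paragraph{A labeled system.}
Suppose that $D\leq K/2$. For $i>K$, we have $d_i\leq D'/K\leq1/2$, so $\ln g_i$ takes values in $[-2d_i,0]$, an interval of length at most $\eta:=2D'/K$. Write $f=Ae^T$, where
\[
A:=\prod_{i\leq K}g_i(x_i)\in[0,1],\qquad T:=\sum_{i>K}\ln g_i(x_i)\in[-2D',0].
\]
Let $Z_0,\ldots,Z_{K-1}$ be compact sets whose union is the set of values of $(A,T)$ on the box. Index the coordinates of $\R^K$ by these \emph{labels} $0,\ldots,K-1$. We introduce $p\in\R^K$ and $\tau_K,\ldots,\tau_n\in\R^K$, with $\tau_K=0$, and impose
\begin{align}
(p,\,x_i,\,\tau_i-\tau_{i-1})&\in\conv\{(e_j,\,\xi,\,\ln g_i(\xi)\,e_j):0\leq j<K,\ \xi\in[0,1]\},\quad i>K;\label{eq:tail}\\
(p,\,x_1,\ldots,x_K,\,\tau_n,\,y)&\in\conv\{(e_j,\,\xi,\,te_j,\,A(\xi)e^t):0\leq j<K,\ \xi\in[0,1]^K,\ (A(\xi),t)\in Z_j\}.\label{eq:head}
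\end{align}
A point of the graph satisfies this system with $p=e_j$, for any $j$ with $(A,T)\in Z_j$.

Conversely, take any solution. By \eqref{eq:head}, there is a random label with distribution $p$, together with random $\xi$ and $t$, such that $\E\xi=(x_1,\ldots,x_K)$ and
\[
y=\sum_jp_j\,\E_j[Ae^t].
\]
Here $\E_j$ is expectation given label $j$, and $A=A(\xi)$. Put $\bar t_j:=\E_jt$ and $\mu:=\sum_jp_j\,\E_j[A]\,e^{\bar t_j}$. We claim that
\begin{equation}\label{eq:realize}
\Big(1-\frac{D'^2}{2K^2}\Big)\vex f(x)\leq\mu\leq\cav f(x).
\end{equation}

By \eqref{eq:tail}, for each $i>K$ there is a random $X_i\in[0,1]$ with mean $x_i$, jointly distributed with a label of distribution $p$. Comparing the two expressions for $\tau_n$ shows that $\sum_{i>K}\E_j\ln g_i(X_i)=\bar t_j$ whenever $p_j>0$.

Given the label, couple the $X_i$ one at a time. At each step, arrange the outcomes of the current sum of logarithms in increasing order along $(0,1)$, and those of the next logarithm in decreasing order. Two outcomes of the new sum then differ by a sum of two numbers of opposite signs, each of size at most $\eta$. By induction, the whole sum lies in an interval of length $\eta$.

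Take these $X_i$ conditionally independent of $\xi$. The resulting point $X$ has mean $x$, and \eqref{eq:hoeffding} gives $\mu\leq\E f(X)\leq e^{\eta^2/8}\mu$. This proves \eqref{eq:realize}.

\paragraph{The relaxation when $D\leq8$.}
Let $\rho:=D/D'$ and $h:=3D/K$. Both $Ae^T$ and $A$ lie in $[1-D,1]$, and $\rho T$ lies in $[-2D,0]$. So the range of each of
\[
S^+:=Ae^T+\rho T,\qquad S^-:=A-\rho T
\]
is covered by $K$ closed intervals of length $h$. We impose two copies of the labeled system, sharing only $x$ and $y$. In the first, $Z_j$ is the part where $S^+$ lies in its $j$th interval. In the second, we use $S^-$ in the same way.

Given a label $j$, let $s$ be the standard deviation of $t$. The relevant one of $S^\pm$, evaluated at $(A,t)$, has standard deviation at most $h/2$. In the first copy, $e^t-e^{\bar t_j}\leq e^t(t-\bar t_j)$ gives
\[
\E_j[A(e^t-e^{\bar t_j})]\leq\Cov_j(Ae^t,t)=\Cov_j(S^+,t)-\rho s^2\leq\frac{hs}2-\rho s^2\leq\frac{h^2}{16\rho}.
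\]
In the second copy, $e^t-e^{\bar t_j}\geq e^{\bar t_j}(t-\bar t_j)$ and $e^{\bar t_j}\leq1$ give
\[
\E_j[A(e^t-e^{\bar t_j})]\geq e^{\bar t_j}\Cov_j(A,t)=e^{\bar t_j}\big(\Cov_j(S^-,t)+\rho s^2\big)\geq-\frac{h^2}{16\rho}.
\]
We have $h^2/(16\rho)=9DD'/(16K^2)$. Average over the labels, and apply \eqref{eq:realize} to each copy. Every point of $R$ then satisfies
\[
\vex f(x)-\Big(\frac9{16}+\frac12\Big)\frac{DD'}{K^2}\leq y\leq\cav f(x)+\frac9{16}\cdot\frac{DD'}{K^2}.
\]
By \eqref{eq:narrowvol}, $\vol R-V\leq2DD'/K^2\leq2V/(c_1K^2)$.

\paragraph{The upper side when $D>8$.}
Let $\kappa:=16/K^2$ and $s_j:=(j/K)^4$. Put $\psi_0(s):=0$, and $\psi_j(s):=s_j(1+\ln(s/s_j))$ for $1\leq j<K$. We have $\psi_j(s)\leq s$ wherever $\psi_j$ is defined on $[0,1]$, and
\begin{equation}\label{eq:tangent}
s-\psi_j(s)\leq\kappa\sqrt s\qquad\text{for }s_j\leq s\leq s_{j+1}.
\end{equation}
Indeed, for $s>0$ the left side is at most $(s-s_j)^2/s$, and $s-s_j\leq4s^{3/4}/K$.

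To control the error term $\sqrt f$, introduce $w_0=1,w_1,\ldots,w_n$, with
\begin{equation}\label{eq:chain}
(w_{i-1},x_i,w_i)\in\conv\big\{\big(w,\,\xi,\,w(1+g_i(\xi))/2\big):w\in\{0,1\},\ \xi\in[0,1]\big\},\quad i\in N.
\end{equation}
For every $x$ in the box, there is a solution with $w_n=\prod_i(1+g_i(x_i))/2\geq\sqrt{f(x)}$.

Given $w_{i-1}=w$ and $x_i$, the greatest feasible $w_i$ is
\[
\Phi_i(w,x_i):=w\big(1+\hat g_i(\xi_i(w,x_i))\big)/2,
\]
with $\Phi_i(0,x_i):=0$. This is nondecreasing in $w$, since changing a generator from $w=0$ to $w=1$ raises its last coordinate. Hence every solution has $w_n\leq\omega_n(x)$, where $\omega_0:=1$ and $\omega_i:=\Phi_i(\omega_{i-1},x_i)$.

Put $u_i:=\int\omega_i$. Since $\omega_{i-1}$ does not depend on $x_i$, \eqref{eq:clip} and Jensen's inequality give $u_i\leq u_{i-1}-\delta_iu_{i-1}^2/2$. Thus $1/u_i\geq1/u_{i-1}+\delta_i/2$, and \eqref{eq:widevol} gives
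\[
u_n\leq\frac1{1+\Lambda/2}\leq16V.
\]

Now introduce $q\in\R^K$ and scalars $\sigma_0=0,\sigma_1,\ldots,\sigma_n$. Along with \eqref{eq:chain}, impose
\begin{align*}
(q,\,x_i,\,\sigma_i-\sigma_{i-1})&\in\conv\{(e_j,\,\xi,\,s_j\ln g_i(\xi)):0\leq j<K,\ g_i(\xi)\geq s_j\},\quad i\in N;\\
y&\leq\sum_jq_js_j(1-\ln s_j)+\sigma_n+\kappa w_n,
\end{align*}
where products with $s_0=0$ are taken to be zero. By \eqref{eq:tangent}, a point of the graph satisfies this system with $q=e_j$, where $s_j\leq f(x)\leq s_{j+1}$. Note that then $g_i(x_i)\geq f(x)\geq s_j$ for all $i$.

Conversely, a solution provides a label $j$ with distribution $q$, and conditional distributions for all coordinates. Take the coordinates conditionally independent. We obtain a random $X$ with mean $x$ and
\[
y\leq\E\psi_j(f(X))+\kappa w_n\leq\cav f(x)+\kappa\,\omega_n(x).
\]
So the part of $R$ above $C(f)$ has volume at most $16\kappa V=256V/K^2$.

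\paragraph{The lower side when $D>8$.}
We impose $y\geq0$. If $D\leq K/2$, we also impose the labeled system in which $Z_j$ is the part where $s_j\leq A\leq s_{j+1}$. We claim that every point of $R$ satisfies
\begin{equation}\label{eq:widelow}
\vex f(x)-y\leq4D^2K^{-2}\sqrt{\vex f(x)}.
\end{equation}
This is immediate if $D>K/2$, because $\vex f\leq1$.

Let $D\leq K/2$. For $j\geq1$, Jensen's inequality and $\psi_j(s)\leq s$ give
\[
\E_j[Ae^t]\geq e^{\E_j\ln A}\,e^{\bar t_j}\geq\E_j[\psi_j(A)]\,e^{\bar t_j}.
\]
The inequality between the outer terms also holds for $j=0$. Now apply \eqref{eq:tangent}, the bound $e^{\bar t_j}\leq e^{\bar t_j/2}$, and concavity of the square root. We get $y\geq\max\{0,\mu-\kappa\sqrt\mu\}$. The right side is nondecreasing in $\mu$, so \eqref{eq:realize} gives
\[
\vex f(x)-y\leq(D^2/2+16)K^{-2}\sqrt{\vex f(x)},
\]
which implies \eqref{eq:widelow}.

By \eqref{eq:vexsmall}, $\int\sqrt{\vex f}\leq e^{-D/4}$. With \eqref{eq:widevol}, the part of $R$ below $C(f)$ has volume at most
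\[
4D^2(8+4D)e^{-D/4}\cdot V/K^2,
\]
and the first factor is bounded by an absolute constant.

\paragraph{Treewidth.}
Arrange $n$ bags on a path. Bag $i$ contains $x_1,\ldots,x_K,y,x_i$, the label vectors $p$ and $q$ that are in use, and those of the running variables $\tau,\sigma,w$ that have index $i-1$ or $i$. Every constraint lies in a bag, and each variable occupies consecutive bags. Each bag has at most $7K+2\leq k+1$ variables. Since $K\geq k/9$, the theorem follows.
\end{proof}

\section{Lower bound}\label{sec:lower}

This section shows that no choice of auxiliary variables and convex constraints improves on the order in Theorem \ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Let $f(x):=x_1\cdots x_n$ on a nonnegative box, and let $R$ be a relaxation of treewidth at most $k$. Put $K:=k+1$.
\begin{enumerate}
\item[(i)] If the box is $[r,1]^n$, with $0<r<1$ and $n\geq1200K$, then
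\[
\vol R\geq\big(1+K(1-r)^3r^{1200K}\big)\vol C(f).
\]
In particular, for $r=1-1/(2400K)$, the factor is at least $1+K^{-2}/(2\cdot2400^3)$.
\item[(ii)] If exactly $m$ lower bounds are positive and $R=C(f)$, then $K\geq m/3$.
\end{enumerate}
\end{theorem}

\begin{proof}~
\paragraph{Outline.}
We split the formulation into two parts that share $K$ variables. A point on the concave envelope is a mixture of vertices along a chain. We let the two parts use different mixtures that agree on the shared variables. Transposing two consecutive steps of the chain does not alter the conditions for agreement, but it does alter the effect on $y$. There are too many such transpositions for $K$ variables to account for.

\paragraph{Separation.}
For (ii), fix the variables that have lower bound zero at their upper bounds. This passes to a face of $C(f)$ and does not increase the treewidth. The claim is trivial for $m\leq3$. So in both parts, after scaling, we may assume that the box is $\prod_i[r_i,1]$, with $0<r_i<1$ and $n\geq4$.

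Deleting a bag $B$ divides the variables outside $B$ into classes, one for each remaining subtree, and no constraint meets two classes. We can choose $B$ so that each class contains at most $n/2$ of the $x_i$ \cite{RobSey}. Regard each $x_i\in B$ as a further class. The classes can then be gathered into two groups, each containing at least $n/3$ of the $x_i$. To see this, use a class with at least $n/3$ of them if there is one, and otherwise add classes until $n/3$ is reached.

Name the groups so that $y$ is in $B$ or in the second group. Let $u\in\R^K$ hold the values of the variables in $B$, and project out all other auxiliary variables. We obtain convex sets $P,Q$ and a set $S\subseteq N$ such that $n/3\leq|S|\leq2n/3$ and
\begin{equation}\label{eq:split}
R=\{(x,y):(x_S,u)\in P\text{ and }(x_{N\setminus S},u,y)\in Q\text{ for some }u\in\R^K\}.
\end{equation}
The rest of the proof uses only \eqref{eq:split}.

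\paragraph{Chains.}
For $L\subseteq N$, let $v(L)$ be the vertex of the box that is at its lower bound exactly on $L$, and write $f(L):=\prod_{i\in L}r_i$. Fix a vector $u(L)$ witnessing that $(v(L),f(L))\in R$.

Put $s_i:=(1-x_i)/(1-r_i)$, and suppose that $1>s_{\pi(1)}>\cdots>s_{\pi(n)}>0$ for a permutation $\pi$. Let
\[
L_t:=\{\pi(1),\ldots,\pi(t)\},\qquad \lambda_t:=s_{\pi(t)}-s_{\pi(t+1)},\qquad 0\leq t\leq n,
\]
where $s_{\pi(0)}:=1$ and $s_{\pi(n+1)}:=0$. The function $f$ is multilinear, and it is supermodular on the vertices. So its concave envelope is the interpolation along these chains \cite{TRX}:
\begin{equation}\label{eq:lovasz}
x=\sum_t\lambda_tv(L_t),\qquad \cav f(x)=\sum_t\lambda_tf(L_t).
\end{equation}

\paragraph{Two mixtures.}
\emph{Window $l$} consists of the steps $\pi(2l-1)$ and $\pi(2l)$. Fix $\beta>0$. Call the window \emph{good} if exactly one of its steps is in $S$, and $\lambda_{2l-2},\lambda_{2l-1},\lambda_{2l}\geq2\beta$. For a good window, with steps $i\in S$ and $j\notin S$, define
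\[
U_l:=u(L_{2l})-u(L_{2l-2}),
\]
and let $c_l$ be the change in $f$ at step $i$. Thus
\begin{equation}\label{eq:cl}
c_l=\begin{cases}-(1-r_i)\,f(L_{2l-2}),&\text{if $i$ precedes $j$};\\ -(1-r_i)\,r_j\,f(L_{2l-2}),&\text{if $j$ precedes $i$}.\end{cases}
\end{equation}
Transposing the steps of this window changes $c_l$, but it changes no other $c_{l'}$ and none of the vectors $U_{l'}$, including $U_l$.

Take any collection of good windows, and numbers $\theta_l\in[-\beta,\beta]$ for them with $\sum_l\theta_lU_l=0$. Starting from $\lambda$, form two new weight vectors.
\begin{itemize}
\item To get $\lambda^P$, in each window move weight $\theta_l$ from the vertex just after step $j$ to the vertex just before it. This leaves $x_S$ unchanged.
\item To get $\lambda^Q$, in each window move weight $\theta_l$ from the vertex just before step $i$ to the vertex just after it. This leaves $x_{N\setminus S}$ unchanged.
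\end{itemize}
Each vertex is affected by at most two moves, so both are probability vectors. Moreover,
\[
\sum_t(\lambda^Q_t-\lambda^P_t)\,u(L_t)=\sum_l\theta_lU_l=0.
\]
Use $\lambda^P$ to form a point of $P$, and $\lambda^Q$ to form a point of $Q$. By \eqref{eq:split} and \eqref{eq:lovasz},
\[
\Big(x,\ \cav f(x)+\sum_l\theta_lc_l\Big)\in R.
\]
Let $W$ be the space of vectors $(\xi\cdot U_l)_l$ with $\xi\in\R^K$, so that $\dim W\leq K$. By linear-programming duality, the greatest possible value of $\sum_l\theta_lc_l$ is
\begin{equation}\label{eq:gain}
G(x):=\beta\operatorname{dist}_1(c,W),
\end{equation}
where $\operatorname{dist}_1$ denotes distance in the $\ell_1$ norm.

\paragraph{Proof of (ii).}
Here $n=m$. Let $M:=\lceil m/3\rceil$, and choose $\pi$ so that each of the first $M$ windows has exactly one step in $S$. Take all $\lambda_t$ equal, and take $\beta$ small. If $R=C(f)$, then \eqref{eq:gain} forces $c\in W$. The same holds, with the same $W$, after transposing any one window. By \eqref{eq:cl}, $W$ then contains every unit vector of $\R^M$. Hence $K\geq M$.

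\paragraph{Proof of (i).}
Let $M:=600K$ and $\beta:=1/(24n)$, and use all good windows among the first $M$. Let $x$ be uniform on the box. Then $\pi$ is a uniform permutation, $\lambda$ is uniform on the simplex, and the two are independent.

A window has exactly one step in $S$ with probability at least $4/9$. Its three weights are at least $2\beta$ with probability $(1-6\beta)^n\geq3/4$. So the number $M'$ of good windows satisfies $\E M'\geq M/3$.

Condition on $\lambda$, and on $\pi$ up to transpositions within windows. This fixes the good windows and $W$. By \eqref{eq:cl}, $c_l=\bar c_l+\varepsilon_l\gamma_l$, where $\bar c$ is fixed, the $\varepsilon_l$ are independent fair signs, and
\[
\gamma_l=\tfrac12(1-r)^2r^{2l-2}\geq\gamma:=\tfrac12(1-r)^2r^{2M}.
\]
Let $\zeta:=(\varepsilon_l\gamma_l)_l$. Distance to $W$ is a seminorm, and $\zeta$ is symmetric, so
\[
\E\operatorname{dist}_1(\bar c+\zeta,W)\geq\E\operatorname{dist}_1(\zeta,W).
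\]

Put $d:=\dim W$. The distance from $\zeta$ to $W$ is attained at a basic solution, that is, at some $w\in W$ that agrees with $\zeta$ on $d$ coordinates which determine $w$. Such $w$ belong to a list, independent of $\varepsilon$, of at most
\[
\binom{M'}d2^d\leq(2eM/K)^K=(1200e)^K
\]
vectors. Let $\Sigma$ be the set of their sign vectors, with zero counted as positive. Each coordinate in which $\varepsilon$ disagrees with the sign vector of $w$ contributes at least $\gamma$ to the distance. Hence \eqref{eq:max} gives
\[
\E\operatorname{dist}_1(\zeta,W)\geq\gamma\Big(\frac{M'}2-\sqrt{\tfrac12MK\ln(1200e)}\Big)\geq\gamma\Big(\frac{M'}2-\frac M{12}\Big),
\]
where we used $\ln(1200e)<8.1<1200/144$. Removing the conditioning, we get
\[
\E G\geq\frac{\beta\gamma M}{12}\geq\frac Kn(1-r)^2r^{1200K}.
\]

Because $R$ is convex and contains $C(f)$, its fiber over $x$ contains $[\vex f(x),\cav f(x)+G(x)]$. On the other hand, \eqref{eq:lovasz} gives
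\[
\E[\cav f-\vex f]\leq\E\cav f=\frac1{n+1}\sum_{t=0}^nr^t\leq\frac1{n(1-r)}.
\]
Dividing proves the first claim. For $r=1-1/(2400K)$, we have $r^{1200K}\geq1/2$, which gives the second.
\end{proof}

\section{Expression trees}\label{sec:trees}

This section shows that expression trees do not attain the rate in Theorem \ref{thm:upper}, even with the hulls of all simple monomials of degree at most $k$ in the library.

\begin{theorem}\label{thm:trees}
Let $n\geq k\geq2$, and let $f(x):=x_1\cdots x_n$ on $[1,1+\epsilon]^n$, where $\epsilon>0$ is sufficiently small in terms of $n$. The relaxation $R$ given by any expression tree of degree at most $k$ satisfies
\[
\vol R\geq(3-34\,\omega)\vol C(f),\qquad\text{where }\omega:=\Big(\frac{k\log_2n}n\Big)^{1/3}.
\]
\end{theorem}

\begin{proof}~
\paragraph{Reduction to quadratics.}
Write $x_i=1+\epsilon z_i$, and let $z$ be uniform on $[0,1]^n$. For a node $j$, let $n_j$ be its number of leaves, and let $\bar z_j$ be the average of $z_i$ over these leaves. For an internal node $v$, put
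\[
q_v(t):=\sum_{\{j,l\}}n_jn_l\,t_jt_l,
\]
where the sum is over pairs of distinct children of $v$, and each $t_j\in[0,1]$. All error terms below are uniform in $z$, with $n$ fixed.

Parametrize the interval of child $j$ as $1+((1+\epsilon)^{n_j}-1)t_j$. The product of the children is an affine function of $t$ plus $\epsilon^2q_v(t)+O(\epsilon^3)$. So the greatest value allowed at $v$ exceeds that product by $\epsilon^2(\cav q_v-q_v)(t)+O(\epsilon^3)$.

Choose this greatest value at every node, working up from the leaves. By induction, $t_j=\bar z_j+O(\epsilon)$. The envelopes of $q_v$ are piecewise linear and hence Lipschitz. So the root receives the value
\[
f(x)+\epsilon^2\sum_v(\cav q_v-q_v)(\bar z)+O(\epsilon^3).
\]
Do the same with least values, and subtract. We obtain
\[
\epsilon^{-n}\vol R\geq\epsilon^2\Gamma+O(\epsilon^3),\qquad \Gamma:=\sum_v\E(\cav q_v-\vex q_v)(\bar z).
\]

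For the hull, the relevant quadratic is $\sum_{i<j}z_iz_j$. Its concave envelope is at most $\sum_{i<j}\min\{z_i,z_j\}$. Its convex envelope is at least $s(s-1)/2$, where $s:=\sum_iz_i$, since this convex function agrees with it at the vertices. The mean gap is therefore at most $n(n-1)/6-n(n-2)/8$, and
\[
\epsilon^{-n}\vol C(f)\leq\epsilon^2\,n(n+2)/24+O(\epsilon^3).
\]

\paragraph{The gap at one node.}
Call a child $j$ \emph{large} if $n_j>\omega^{-2}$, and \emph{small} otherwise. A large child has $\E|\bar z_j-\frac12|\leq\omega$. Let $h$ be a child of $v$ with the most leaves.

We compare two couplings of 0/1 variables $Z_j$ with means $\bar z_j$. Let $U$ be uniform on $[0,1]$. In the first coupling, $Z_j=1$ exactly when $U\leq\bar z_j$. In the second, $Z_h$ is as before, each small $j\neq h$ has $Z_j=1$ exactly when $U\geq1-\bar z_j$, and the remaining variables are independent of each other and of $U$.

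Let $\Delta_{jl}$ be the probability that $Z_j=Z_l=1$ in the first coupling, minus that in the second. Then $\Delta_{jl}\geq0$, and the gap of $q_v$ at $\bar z$ is at least $\sum n_jn_l\Delta_{jl}$. If $j$ and $l$ are both large, then
\[
\E\Delta_{jl}=\E\min\{\bar z_j,\bar z_l\}-\tfrac14\geq\tfrac14-\omega.
\]
If $h$ is large and $j$ is small, then
\[
\E\Delta_{hj}=\E\min\{\bar z_h,1-\bar z_h,\bar z_j,1-\bar z_j\}\geq\E\min\{\bar z_j,1-\bar z_j\}-\omega\geq\tfrac14-\omega.
\]
The last step uses concavity and $\E\min\{z_i,1-z_i\}=\frac14$.

\paragraph{Counting.}
Each pair of leaves is separated at exactly one node. Any pair of children of $v$ not covered above consists of a small child and a child other than $h$. Such pairs of children account for at most $k\omega^{-2}(n_v-n_h)$ pairs of leaves.

Passing from a child other than $h$ to its parent at least doubles the number of leaves. So the sum of $n_v-n_h$ over all internal nodes is at most $n\log_2n$. In total, at most $k\omega^{-2}n\log_2n=\omega n^2$ pairs of leaves are not covered, and
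\[
\Gamma\geq\frac{n(n-1)}8-\omega n^2.
\]
Since $1/n\leq\omega$, the ratio of $\Gamma$ to $n(n+2)/24$ is at least $3-9/n-24\omega\geq3-33\omega$. There are finitely many expression trees on $n$ leaves, so the theorem holds for all of them once $\epsilon$ is small enough.
\end{proof}

\section{Outlook}\label{sec:outlook}

Theorem \ref{thm:upper} uses nonnegativity of the factors, and we do not know whether the rate $k^{-2}$ persists on mixed-sign boxes. It is also open whether $k^2(\varrho(k)-1)$ has a limit; our constants leave a wide gap. For use in solvers, one would want a short inequality description of the constraint \eqref{eq:head}, and good constants for small $k$. Finally, our lower bounds concern particular cubes, and it would be useful to determine the best loss at treewidth $k$ for each individual box.

\begin{thebibliography}{99}\small
\bibitem{Bal} E. Balas. Disjunctive programming: properties of the convex hull of feasible points. \emph{Discrete Appl. Math.} 89 (1998), 3--44.
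\bibitem{BM} D. Bienstock and G. Mu\~noz. LP formulations for polynomial optimization problems. \emph{SIAM J. Optim.} 28 (2018), 1121--1150.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CLL} S. Cafieri, J. Lee and L. Liberti. On convex relaxations of quadrilinear terms. \emph{J. Global Optim.} 47 (2010), 661--685.
\bibitem{HT} T. He and M. Tawarmalani. A new framework to relax composite functions in nonlinear programs. \emph{Math. Program.} 190 (2021), 427--466.
\bibitem{KKT} P. Kolman, M. Kouteck\'y and H. R. Tiwary. Extension complexity, MSO logic, and treewidth. \emph{Discrete Math. Theor. Comput. Sci.} 22(4) (2020).
\bibitem{LM} J. Lee and W. D. Morris, Jr. Geometric comparison of combinatorial polytopes. \emph{Discrete Appl. Math.} 55 (1994), 163--182.
\bibitem{LSS} J. Lee, D. Skipper and E. Speakman. On the convex hull of the graph of a simple monomial. arXiv:2605.01493, 2026.
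\bibitem{LNL} J. Luedtke, M. Namazifar and J. Linderoth. Some results on the strength of relaxations of multilinear functions. \emph{Math. Program.} 136 (2012), 325--351.
\bibitem{MS} L. Makhoul and E. Speakman. Volume formulae for the convex hull of the graph of a trilinear monomial: a complete characterization for general box domains. arXiv:2512.13964, 2025.
\bibitem{McC} G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. \emph{Math. Program.} 10 (1976), 147--175.
\bibitem{Mos} L. Moser. On a problem of Cayley. \emph{Scripta Math.} 22 (1956), 289--292.
\bibitem{PR} G. Puccetti and L. R\"uschendorf. Computation of sharp bounds on the distribution of a function of dependent risks. \emph{J. Comput. Appl. Math.} 236 (2012), 1833--1840.
\bibitem{Rik} A. D. Rikun. A convex envelope formula for multilinear functions. \emph{J. Global Optim.} 10 (1997), 425--437.
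\bibitem{RobSey} N. Robertson and P. D. Seymour. Graph minors. II. Algorithmic aspects of tree-width. \emph{J. Algorithms} 7 (1986), 309--322.
\bibitem{RS} H. S. Ryoo and N. V. Sahinidis. Analysis of bounds for multilinear functions. \emph{J. Global Optim.} 19 (2001), 403--424.
\bibitem{SL} E. Speakman and J. Lee. Quantifying double McCormick. \emph{Math. Oper. Res.} 42 (2017), 1230--1253.
\bibitem{TRX} M. Tawarmalani, J.-P. P. Richard and C. Xiong. Explicit convex and concave envelopes through polyhedral subdivisions. \emph{Math. Program.} 138 (2013), 531--577.
\bibitem{War} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133 (1968), 167--178.
\bibitem{ZHT} H. Zhu, T. He and M. Tawarmalani. Axis-aligned relaxations for mixed-integer nonlinear programming. arXiv:2603.18458, 2026.
\end{thebibliography}

\end{document}
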